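# An Elementary Proof of Robust Regulation by Integral Action in Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Astolfi and Praly considered input-affine nonlinear models that have a tunable observer and a locally exponentially stabilizing state feedback, and that satisfy a non-resonance condition. They showed that such a model is stabilized by an output feedback with integral action, and that regulation survives small modelling errors. We give a short proof that uses no converse Lyapunov theorem, no forwarding theorem and no topology of level sets. Their statements on stabilization and on persistence of equilibria are obtained as printed. Their statement on exponential stability of the perturbed loop is obtained under three conditions that their proof also uses: the nominal loop is exponentially stable, the modelling error is $C^1$-small on a neighborhood of the origin, and it is $C^0$-small on a neighborhood of the invariant set of initial conditions. Scalar examples show that none of the three can be dropped.

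**Index Terms:** Robust regulation, integral action, output feedback, semi-global stabilization, low gain, total stability.

## I. Introduction

An integrator forces the signal that drives it to vanish at every equilibrium. Regulation by integral action therefore comes down to stabilizing a model extended with an integrator, and showing that a stable equilibrium remains when the model is replaced by the process. For linear systems, detectability, stabilizability and a rank condition suffice [1].

Astolfi and Praly [2, Propositions 1–3] gave a nonlinear multi-input multi-output counterpart that requires neither a normal form nor minimum phase. Their proof has three parts.

- The extended model is stabilized by forwarding [3], [4], starting from a converse Lyapunov function, and the state is then replaced by its estimate.
- For the persistence of equilibria, two more converse Lyapunov functions are combined. A sublevel set of the result is identified with a ball, by means of Wilson's work on level surfaces and the Poincaré conjecture.
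- The same combination estimates the perturbed domain of attraction, in a variation on [5].

Later works known to us quote these robustness results [6] or, in discrete time, again use converse Lyapunov functions [7].

In the proof below, stability is analysed only near the origin, where quadratic forms are enough. Nominal solutions starting in a compact set reach that region by a fixed time, and Gronwall's inequality shows that perturbed solutions do too. For this to work with a small integral gain $\varepsilon$, the region must not shrink with $\varepsilon$. We use

$$V_\varepsilon=x^\top Px+\varepsilon|z-Hx|^2 ,$$

where $z$ is the integrator state and $P,H$ are matrices. In the variables $x$ and $\varepsilon(z-Hx)$, the derivative of $V_\varepsilon$ does not depend on $\varepsilon$. It is therefore negative up to a fixed level, and the corresponding ellipsoid grows without bound in the $z$ direction as $\varepsilon\to0$. One finite-time estimate then absorbs both the integral action and the observer transient. Persistence of equilibria follows from Brouwer's theorem on an ordinary ball.

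The ingredients are classical. Small integral gain with a right inverse of the static gain is due to Davison [8]; nonlinear versions are in [9], [10]. Semi-global low-gain designs for feedforward systems appear in [11]. The coordinate $z-Hx$ comes from first-order forwarding [3], [4] and is also used in [2]. Saturating the control while a fast observer converges is the method of [12]–[14]. The homotopy in Section V-B is the one that computes the index of an asymptotically stable equilibrium [15], [16]; see also [17]. The cut-off that follows it is Granas's transversality argument [18]. The local step in Section V-C is a standard contraction argument [19], whose basic inequality also appears in [2]. Our contribution is to assemble these ideas into a short complete proof, and to identify the hypotheses that the third proposition needs.

Section II states the assumptions and results. Sections III and IV treat the state feedback and the observer. Section V proves the propositions, and Section VI gives the counterexamples. All references to [2] are to its arXiv text.

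### Notations

The interior and boundary of a set $S$ are $\mathring S$ and $\partial S$, and $S_x$ is its projection on the $x$ coordinates. A prime denotes a Jacobian matrix. Exponential stability is always local. Besides basic facts on differential equations, including Gronwall's inequality, we use the following textbook results [16], [18], [20].

- If $A$ is Hurwitz, then $PA+A^\top P=-I$ has a positive definite solution.
- An equilibrium of a $C^1$ vector field is exponentially stable if and only if its Jacobian is Hurwitz.
- (Hautus) If $(A,B)$ is not stabilizable, there is a complex row vector $v\ne0$ with $vA=\lambda v$, $vB=0$ and $\operatorname{Re}\lambda\ge0$.
- (Brouwer) A continuous map of a closed Euclidean ball into itself has a fixed point.

## II. Robust Regulation by Output Feedback

### A. Problem Statement and Assumptions

The model is

$$\dot x=f(x)+g(x)u,\qquad y=(y_r,y_e)=h(x)=(h_r(x),h_e(x)),\tag{1}$$

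with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and regulated output $y_r\in\mathbb R^r$. The functions $f,g,h$ are $C^1$, with $f(0)=0$ and $h(0)=0$. The process is

$$\dot x=\xi(x,u),\qquad y=\zeta(x,u),\tag{2}$$

and the modelling error is

$$\Delta(x,u)=\big(\xi(x,u)-f(x)-g(x)u,\ \zeta(x,u)-h(x)\big).$$

The assumptions are those of [2]. We omit a sixth point of the first one, a Lipschitz condition in $y$, because it is not needed.

**Assumption 1.** There are an open neighborhood $\mathcal O$ of $0\in\mathbb R^n$ and an open set $\mathcal U\subset\mathbb R^m$, star-shaped about $0$, with the following property. Write $\mathcal U(\mu)=\{u\in\mathcal U:|u|\le\mu\}$. To each $\mu>0$ and each compact $\mathfrak C\subset\mathcal O$ correspond a nonempty compact set $\widehat{\mathfrak C}\subset\mathcal O$, an integer $d$, a number $\overline U$, a class-$\mathcal K_\infty$ function $\alpha$ and, for $\kappa=1,2,\dots$, numbers $\sigma_\kappa>0$ and $C^1$ functions

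$$\vartheta_\kappa:\mathbb R^p\times\mathcal O\times\mathbb R^m\to\mathbb R^n,\qquad U_\kappa:\mathcal O\times\mathcal O\to\mathbb R_{\ge0},$$

such that:

1. $\widehat{\mathfrak C}$ is forward invariant for $\dot{\hat x}=\vartheta_\kappa(y,\hat x,u)$ whenever $y(\cdot)$ is bounded and $u(\cdot)$ has values in $\mathcal U(\mu)$;
2. $U_\kappa(x,\hat x)=0$ exactly when $x=\hat x$;
3. $\sigma_\kappa^{-d}\alpha(|\hat x-x|)\le U_\kappa(x,\hat x)\le\sigma_\kappa^d\,\overline U$ on $\mathfrak C\times\widehat{\mathfrak C}$;
4. $\sigma_\kappa\to\infty$ as $\kappa\to\infty$;
5. on $\mathfrak C\times\widehat{\mathfrak C}$, for all $u\in\mathcal U(\mu)$,

$$\frac{\partial U_\kappa}{\partial x}\,[f(x)+g(x)u]+\frac{\partial U_\kappa}{\partial\hat x}\,\vartheta_\kappa(h(x),\hat x,u)\le-\sigma_\kappa U_\kappa .$$

**Assumption 2.** There are an open set $\mathcal S$ and a continuous function $\beta:\mathcal S\to\mathcal U$ with $\beta(0)=0$ such that, for

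$$\dot x=F(x):=f(x)+g(x)\beta(x),$$

the origin is exponentially stable and has domain of attraction $\mathcal S$.

**Assumption 3.** The matrix $\begin{pmatrix}f'(0)&g(0)\\ h_r'(0)&0\end{pmatrix}$ has full row rank.

We consider controllers

$$\dot z=k(\hat x,y_r),\qquad\dot{\hat x}=\vartheta_\kappa(y,\hat x,u),\qquad u=\psi(\hat x,z),\tag{3}$$

where $k:\mathbb R^n\times\mathbb R^r\to\mathbb R^r$ and $\psi:\mathbb R^n\times\mathbb R^r\to\mathcal U(\mu)$ are $C^1$, and $k(\hat x,y_r)=0$ exactly when $y_r=0$. The closed-loop state is $X=(x,z,\hat x)$.

### B. Main Results

The propositions are numbered as in [2].

**Proposition 1.** *Under Assumptions 1–3, there is an open neighborhood $\mathcal{SO}\subset(\mathcal S\cap\mathcal O)\times\mathbb R^r$ of the origin with the following property. For every compact $\mathcal C_{xz}\subset\mathcal{SO}$ one can find a number $\mu$, a family of observers from Assumption 1 whose set $\widehat{\mathfrak C}$ is a neighborhood of the origin, a $C^1$ function $\psi$ with values in $\mathcal U(\mu)$, and an integer $\underline\kappa$ such that, for $k(\hat x,y_r)=y_r$ and all $\kappa\ge\underline\kappa$, the origin of (1), (3) is asymptotically stable and attracts $\mathcal C_{xz}\times\widehat{\mathfrak C}$. Moreover:*

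*(a) If $\beta$ is $C^1$, one can take $\mathcal{SO}=\mathcal D\times\mathbb R^r$, where $\mathcal D$ is the set of points of $\mathcal S$ whose forward orbit under $F$ lies in $\mathcal O$.*

*(b) The origin of (1), (3) is exponentially stable if and only if $E_\kappa=\frac{\partial\vartheta_\kappa}{\partial\hat x}(0,0,0)$ is Hurwitz.*

*Proof:* See Section V-A.

If $\beta$ is $C^1$ and $\mathcal S=\mathcal O=\mathbb R^n$, the result is semi-global. More generally, the set in (a) contains the sets that [2] obtains from its explicit forwarding Lyapunov functions. Indeed, points of those sets satisfy $V(x)<\inf_{\mathcal S\setminus\mathcal O}V$ for a Lyapunov function $V$ of $F$, which implies $x\in\mathcal D$. For merely continuous $\beta$ we make no claim on the size of $\mathcal{SO}$. Neither does [2, Proposition 1], and the construction there differentiates $\beta$.

The condition in (b) holds for the high-gain observers built in [2]. For them, $U_\kappa(0,\hat x)$ lies between two positive multiples of $|\hat x|^2$ near the origin. Point 5 with $x=0$ and $u=0$ then shows that $\dot{\hat x}=\vartheta_\kappa(0,\hat x,0)$ is exponentially stable.

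In the next two propositions, (3) is **any** controller that makes the origin of (1), (3) asymptotically stable, whether it comes from Proposition 1 or from forwarding. Its domain of attraction is denoted by $\mathcal A$.

**Proposition 2.** *Let $\overline{\mathcal C}\subset\mathcal A$ be a compact neighborhood of the origin. There is $\delta>0$ such that, for every continuous pair $(\xi,\zeta)$ with*

$$|\Delta|\le\delta\quad\text{on }(\partial\overline{\mathcal C})_x\times\mathcal U(\mu),\tag{4}$$

*the closed loop (2), (3) has an equilibrium in $\overline{\mathcal C}$. The output $y_r$ vanishes at all of its equilibria.*

*Proof:* See Section V-B.

This is slightly stronger than [2, Proposition 2], which assumes that $\overline{\mathcal C}$ is forward invariant and imposes the bound on a neighborhood of its boundary.

**Proposition 3.** *Suppose that the origin of (1), (3) is exponentially stable. Let $\underline{\mathcal C}\subset\overline{\mathcal C}\subset\mathcal A$ be compact neighborhoods of the origin, with $\overline{\mathcal C}$ forward invariant for (1), (3). Let $\mathcal N\subset\mathcal A$ be an open neighborhood of $\overline{\mathcal C}$. There is $\delta>0$ such that, for every $C^1$ pair $(\xi,\zeta)$ with*

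$$|\Delta|\le\delta\ \text{ on }\mathcal N_x\times\mathcal U(\mu),\qquad|\Delta'|\le\delta\ \text{ on }\underline{\mathcal C}_x\times\mathcal U(\mu),\tag{5}$$

*the closed loop (2), (3) has an exponentially stable equilibrium whose domain of attraction contains $\overline{\mathcal C}$. Along every solution in that domain, $y_r(t)\to0$.*

*Proof:* See Section V-C.

**Remark 1.** This wording differs from the printed [2, Proposition 3] in three places.

1. Nominal exponential stability is stated. In [2] it is a hypothesis of the total stability lemma from which the proposition is deduced.
2. The set $\underline{\mathcal C}$ is a neighborhood of the origin. The statement in [2] reads $\{0\}\subsetneq\underline{\mathcal C}$, but its proof places an ellipsoid inside $\underline{\mathcal C}$.
3. The first bound in (5) is on $\mathcal N_x$. The statement in [2] introduces $\mathcal N$ but writes the bound on $\overline{\mathcal C}_x$, and its proof uses the bound beyond $\overline{\mathcal C}$.

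Section VI shows that the proposition becomes false if any one of these changes is undone.

## III. State Feedback Design

### A. Reduction to a $C^1$ stabilizer

This step is needed only when the given $\beta$ is not $C^1$.

**Lemma 1.** *If Assumption 2 holds, it also holds with a linear $\beta$ and a smaller set $\mathcal S$.*

*Proof:* Suppose that $vf'(0)=\lambda v$, $vg(0)=0$ and $\operatorname{Re}\lambda\ge0$. Then

$$vF(x)-\lambda vx=v[f(x)-f'(0)x]+v[g(x)-g(0)]\beta(x)=o(|x|).$$

Solutions of $\dot x=F(x)$ starting near the origin satisfy $|x(t)|\le Me^{-\gamma t}|x(0)|$ with fixed $M,\gamma>0$. Integrating the derivative of $e^{-\lambda t}vx(t)$ gives

$$-vx(0)=\int_0^\infty e^{-\lambda t}\,[vF(x(t))-\lambda vx(t)]\,dt=o(|x(0)|),$$

so $v=0$. By the Hautus test, $f'(0)+g(0)J$ is Hurwitz for some $J$. Take $\beta(x)=Jx$ on a sufficiently small open sublevel set of a quadratic Lyapunov function of this matrix. ∎

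From now on $\beta$ is $C^1$, so $A=F'(0)$ is Hurwitz.

### B. Adding the integrator

Put $B=g(0)$ and $H=h_r'(0)A^{-1}$. The matrix $HB$ is onto. Indeed, given $w\in\mathbb R^r$, Assumption 3 provides $(v,u)$ with $f'(0)v+Bu=0$ and $h_r'(0)v=w$. Since $A=f'(0)+B\beta'(0)$, we get

$$w=HAv=HB(\beta'(0)v-u).$$

Fix $G$ with $HBG=I$, and write

$$s=z-Hx,\qquad V_\varepsilon=x^\top Px+\varepsilon|s|^2 .$$

**Lemma 2.** *There are a positive definite $P$ and numbers $a,c,\rho_0>0$ such that, for all $\varepsilon\in(0,1]$ and all $u$, the derivative of $V_\varepsilon$ along $\dot x=f(x)+g(x)u$, $\dot z=h_r(x)$ satisfies*

$$\dot V_\varepsilon\le-a\varepsilon V_\varepsilon+c\,|u-\beta(x)-\varepsilon Gs|\qquad\text{whenever }V_\varepsilon\le\rho_0^2.\tag{6}$$

*Proof:* Let $w=\varepsilon s$, and first take $u=\beta(x)+Gw$. Then

$$\dot x=Ax+BGw+o(|x|+|w|),\qquad\dot s=-w+o(|x|+|w|).\tag{7}$$

Both right-hand sides are functions of $(x,w)$ that do not involve $\varepsilon$. The same is thus true of $\dot V_\varepsilon=2x^\top P\dot x+2w^\top\dot s$.

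Let $P_0A+A^\top P_0=-I$ and $P=\nu P_0$. The quadratic part of $\dot V_\varepsilon$ is

$$-\nu|x|^2+2\nu\,x^\top P_0BGw-2|w|^2 .$$

Fix $\nu>0$ with $\nu|P_0BG|^2<2$, so that this form is negative definite. With $Q=x^\top Px+|w|^2$, there are then $a,\rho_0>0$, independent of $\varepsilon$, such that $Q\le\rho_0^2$ implies $x\in\mathcal S$ and $\dot V_\varepsilon\le-aQ$. Since

$$\varepsilon V_\varepsilon\le Q\le V_\varepsilon ,$$

this proves (6) for the chosen $u$.

Any other $u$ adds the term $2(x^\top P-w^\top H)g(x)\,[u-\beta(x)-Gw]$ to $\dot V_\varepsilon$. The factor in front of the bracket is bounded by some $c$ on $\{Q\le\rho_0^2\}$. ∎

### C. A finite-time estimate

**Lemma 3.** *Let $\varphi$ be a $C^1$ vector field, with flow $\Phi_t$, for which the origin is asymptotically stable. Let $K$ be a compact subset of the domain of attraction.*

*(i) As $t\to\infty$, $\Phi_t\to0$ uniformly on $K$. The forward invariant set $K^+=\{0\}\cup\bigcup_{t\ge0}\Phi_t(K)$ is compact.*

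*(ii) Let $N$ be a compact neighborhood of $K^+$ in the domain of attraction, and let $W$ be an open neighborhood of the origin. There are $T,\eta>0$ with the following property. If $t\le T$ and $X:[0,t]\to N$ is a $C^1$ curve with*

$$X(0)\in K,\qquad\int_0^t|\dot X-\varphi(X)|\le\eta,$$

*then $X(t)\in\mathring N$. If $t=T$, then also $X(T)\in W$.*

*Proof:* (i) Given a neighborhood $W$ of the origin, stability provides an open neighborhood $W_0$ from which solutions stay in $W$. Finitely many of the open sets $\Phi_t^{-1}(W_0)$ cover $K$. Hence $\Phi_t(K)\subset W$ for all $t$ beyond some $T$. The part of $K^+$ outside $W$ lies in the compact set $\Phi_{[0,T]}(K)\subset K^+$. As $W$ is arbitrary, $K^+$ is compact.

(ii) Choose $T>0$ with $\Phi_T(K)\subset W$, and a Lipschitz constant $\Lambda$ of $\varphi$ on $N$. Gronwall's inequality gives

$$|X(t)-\Phi_t(X(0))|\le\eta e^{\Lambda T}.$$

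Choose $\eta$ so that this bound is less than the distance from $K^+$ to the complement of $\mathring N$, and less than the distance from $\Phi_T(K)$ to the complement of $W$. ∎

### D. Definitions of $\mathcal{SO}$, $\mu$ and $\psi$

The set $\mathcal D$ contains the origin and is forward invariant for $F$. It is also open. Indeed, by Lemma 3(i), all solutions starting near a point of $\mathcal D$ lie in $\mathcal O$ after a common finite time, and continuous dependence covers the time before. We set $\mathcal{SO}=\mathcal D\times\mathbb R^r$.

Given $\mathcal C_{xz}$, let $K=(\mathcal C_{xz})_x$, and form $K^+$ with the flow of $F$. Let $\mathfrak C\subset\mathcal D$ be a compact neighborhood of $K^+$. Choose a $C^1$ function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $\mathfrak C$ and has compact support in $\mathcal S$.

Extend $\chi\beta$ by zero. Its range is a compact subset of $\mathcal U$, because $\mathcal U$ is star-shaped. Since $\mathcal U$ is open, we can fix $\rho\in(0,\rho_0]$ and $\mu>0$ such that

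$$\{x:x^\top Px\le\rho^2\}\subset\mathring{\mathfrak C},\qquad(\chi\beta)(x)+Gw\in\mathcal U(\mu)\quad\text{for all }x\text{ and all }|w|\le2\rho .$$

Let $\operatorname{sat}:\mathbb R^r\to\mathbb R^r$ be $C^1$ and globally Lipschitz, with $\operatorname{sat}(w)=w$ for $|w|\le\rho$ and $|\operatorname{sat}(w)|\le\min\{|w|,2\rho\}$ everywhere. For $\varepsilon\in(0,1]$, define

$$\psi(x,z)=(\chi\beta)(x)+G\operatorname{sat}\big(\varepsilon(z-Hx)\big).\tag{8}$$

This function is $C^1$, has values in $\mathcal U(\mu)$, and is Lipschitz in $x$ uniformly in $z$ and $\varepsilon$. For $x\in\mathfrak C$ it differs from $\beta(x)$ by at most $\varepsilon|G||s|$. If $V_\varepsilon\le\rho^2$, then $x\in\mathring{\mathfrak C}$ and $|\varepsilon s|\le\rho$, so it equals $\beta(x)+\varepsilon Gs$.

Together with Lemma 2, these facts give a constant $L$, independent of $\varepsilon$, such that the control $u=\psi(\hat x,z)$ yields, for every $\hat x$,

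$$|\dot x-F(x)|\le L\,(|\hat x-x|+\varepsilon|s|)\qquad\text{if }x\in\mathfrak C,\tag{9}$$

$$\dot V_\varepsilon\le-a\varepsilon V_\varepsilon+L\,|\hat x-x|\qquad\text{if }V_\varepsilon\le\rho^2.\tag{10}$$

## IV. Observer Estimates

Apply Assumption 1 to the above $\mu$ and $\mathfrak C$, neither of which depends on $\varepsilon$. Consider a solution of the model and the observer with $u(t)\in\mathcal U(\mu)$ and $\hat x(0)\in\widehat{\mathfrak C}$. As long as $x$ stays in $\mathfrak C$, points 1, 3 and 5 give $\hat x(t)\in\widehat{\mathfrak C}$ and

$$\alpha(|\hat x(t)-x(t)|)\le\sigma_\kappa^d\,e^{-\sigma_\kappa t}\,U_\kappa(x(0),\hat x(0)).\tag{11}$$

In particular,

$$|\hat x(t)-x(t)|\le\omega_\kappa(t):=\min\Big\{\operatorname{diam}(\mathfrak C\cup\widehat{\mathfrak C}),\ \alpha^{-1}\big(\sigma_\kappa^{2d}e^{-\sigma_\kappa t}\,\overline U\big)\Big\}.\tag{12}$$

Each $\omega_\kappa$ is nonincreasing and tends to $0$ as $t\to\infty$. For fixed $T>0$, point 4 and dominated convergence show that $\omega_\kappa(T)\to0$ and $\int_0^T\omega_\kappa\to0$ as $\kappa\to\infty$.

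We note two consequences. First, $\mathring{\mathfrak C}\subset\widehat{\mathfrak C}$, so $\widehat{\mathfrak C}$ is a neighborhood of the origin. Indeed, each point of $\mathring{\mathfrak C}$ is reached at some time $t>0$ by a solution of $\dot x=f(x)$ lying in $\mathfrak C$. By (12), its distance to $\widehat{\mathfrak C}$ is at most $\omega_\kappa(t)$ for every $\kappa$, hence zero.

Second, by (11) and point 2, an estimate that starts at $x(0)\in\mathring{\mathfrak C}$ stays equal to $x$ for small times. Thus

$$\vartheta_\kappa(h(x),x,u)=f(x)+g(x)u\qquad\text{on }\mathring{\mathfrak C}\times\mathcal U(\mu).\tag{13}$$

## V. Proofs of Propositions

### A. Proof of Proposition 1

Apply Lemma 3(ii) to $F$ and $K$, with $N=\mathfrak C$ and $W=\{x:x^\top Px<\rho^2/2\}$. This gives $T$ and $\eta$. Put

$$R=\max_{\mathcal C_{xz}}|z|+T\max_{\mathfrak C}|h_r|+\max_{\mathfrak C}|Hx| .$$

Choose $\varepsilon\in(0,1]$, and then $\underline\kappa$, so that for all $\kappa\ge\underline\kappa$

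$$\varepsilon LRT\le\frac\eta2,\qquad\varepsilon R^2\le\frac{\rho^2}2,\qquad L\int_0^T\omega_\kappa\le\frac\eta2,\qquad L\,\omega_\kappa(T)<a\varepsilon\rho^2.\tag{14}$$

Fix such a $\kappa$. By (13), the origin is an equilibrium of the closed loop.

*Attractiveness.* Take a solution starting in $\mathcal C_{xz}\times\widehat{\mathfrak C}$. While $t\le T$ and $x$ stays in $\mathfrak C$, we have $\hat x\in\widehat{\mathfrak C}$ and $|s|\le R$. By (9), (12) and (14), we also have $\int_0^t|\dot x-F(x)|\le\eta$. Lemma 3 shows that $x$ cannot reach $\partial\mathfrak C$ during this time. Hence the solution exists on $[0,T]$, $x(T)\in W$, and

$$V_\varepsilon(T)<\rho^2/2+\varepsilon R^2\le\rho^2 .$$

After time $T$, as long as $V_\varepsilon\le\rho^2$, the state $x$ remains in $\mathfrak C$, so (10) and (12) give

$$\dot V_\varepsilon\le-a\varepsilon V_\varepsilon+L\,\omega_\kappa(t).$$

By (14), the right-hand side is negative when $V_\varepsilon=\rho^2$. This level is therefore never reached, and the solution exists and obeys the inequality for all $t\ge T$. Since $\omega_\kappa(t)\to0$, we get $V_\varepsilon\to0$ and $\hat x-x\to0$, that is, $X\to0$.

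*Stability.* Let $0<v\le\rho^2$. If $X(0)$ is small enough, then $\hat x(0)\in\widehat{\mathfrak C}$ and $V_\varepsilon(0)<v$. By (11) and point 2, we may also assume that $L|\hat x-x|<a\varepsilon v$ for as long as $x$ stays in $\mathfrak C$. Then (10) prevents $V_\varepsilon$ from reaching $v$. Thus $V_\varepsilon<v$ and $L|\hat x-x|<a\varepsilon v$ for all time. As $v$ is arbitrary, the origin is stable.

This proves the main assertion and (a).

*Exponential stability.* Use the coordinates $(x,s,\tilde x)$ with $\tilde x=\hat x-x$. Near the origin $u=\beta(x)+\varepsilon Gs+O(|\tilde x|)$, and (13) gives

$$\dot{\tilde x}=\vartheta_\kappa(h(x),x+\tilde x,u)-\vartheta_\kappa(h(x),x,u).$$

With (7), the closed-loop Jacobian at the origin is

$$\begin{pmatrix}A&\varepsilon BG&*\\0&-\varepsilon I&*\\0&0&E_\kappa\end{pmatrix}.$$

It is Hurwitz exactly when $E_\kappa$ is, which proves (b). ∎

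### B. Proof of Proposition 2

Let $\Theta(X,v)$ be the closed-loop vector field obtained by adding $v\in\mathbb R^n\times\mathbb R^p$ to $(\dot x,y)$ in (1). It is $C^1$ and does not depend on the process. With $\pi(X)=(x,\psi(\hat x,z))$, the closed-loop vector fields of the model and the process are

$$\varphi_m(X)=\Theta(X,0),\qquad\varphi_p(X)=\Theta\big(X,\Delta(\pi(X))\big).\tag{15}$$

Both $\Theta$ and $\Theta'$ are uniformly continuous on compact sets. Hence, on any compact set $N$, the difference $\varphi_p-\varphi_m$ is uniformly small when $\Delta$ is small on $N_x\times\mathcal U(\mu)$. By the chain rule, so is $\varphi_p'-\varphi_m'$ when $\Delta$ is $C^1$ and both $\Delta$ and $\Delta'$ are small there.

The only zero of $\varphi_m$ in $\mathcal A$ is the origin. We can therefore choose $\delta$ so that (4) implies

$$|\varphi_p-\varphi_m|<|\varphi_m|\qquad\text{on }\partial\overline{\mathcal C}.\tag{16}$$

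Let $\Phi_t$ be the flow of $\varphi_m$. By Lemma 3(i), there is $T>0$ with $|\Phi_T(X)|<|X|$ on $\partial\overline{\mathcal C}$. The average

$$\bar\varphi_t(X)=\int_0^1\varphi_m(\Phi_{\tau t}(X))\,d\tau$$

is continuous on $[0,T]\times\overline{\mathcal C}$. It equals $\varphi_m(X)$ for $t=0$ and $(\Phi_t(X)-X)/t$ for $t>0$.

We deform $-X$ into $\varphi_p(X)$ in three stages, none of which has a zero on $\partial\overline{\mathcal C}$.

1. Go linearly from $-X$ to $\bar\varphi_T(X)$. On the boundary, both vectors have negative scalar product with $X$.
2. Follow $\bar\varphi_t(X)$ as $t$ decreases from $T$ to $0$. A zero would be a periodic point or an equilibrium in $\mathcal A\setminus\{0\}$, and there is none.
3. Go linearly from $\varphi_m(X)$ to $\varphi_p(X)$. Zeros are excluded by (16).

This gives a continuous map $\Gamma$ on $[0,1]\times\overline{\mathcal C}$ with $\Gamma(0,X)=-X$ and $\Gamma(1,X)=\varphi_p(X)$. The set

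$$Z=\{X\in\overline{\mathcal C}:\Gamma(\tau,X)=0\text{ for some }\tau\}$$

is compact, contains the origin and misses $\partial\overline{\mathcal C}$. Choose a continuous $\lambda:\overline{\mathcal C}\to[0,1]$ equal to $1$ on $Z$ and to $0$ on $\partial\overline{\mathcal C}$.

The map $X\mapsto X+\Gamma(\lambda(X),X)$ vanishes on $\partial\overline{\mathcal C}$. Extended by zero outside $\overline{\mathcal C}$, it is continuous and bounded on the whole space. Brouwer's theorem, applied to a large ball, gives a fixed point $X_e$. This point lies in $\overline{\mathcal C}$, since points outside are sent to $0\in\overline{\mathcal C}$. Hence $\Gamma(\lambda(X_e),X_e)=0$, so $X_e\in Z$ and $\lambda(X_e)=1$. This means that $\varphi_p(X_e)=0$.

Finally, at any equilibrium $k(\hat x,y_r)=\dot z=0$, so $y_r=0$. ∎

### C. Proof of Proposition 3

Since $\varphi_m'(0)$ is Hurwitz, the Lyapunov equation provides a scalar product $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$, in which $\langle\varphi_m'(0)v,v\rangle$ is negative definite. By continuity, there are $b,\varrho>0$ such that the ball $\Omega=\{\|X\|\le\varrho\}$ lies in $\underline{\mathcal C}$ and

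$$\langle\varphi_m'(X)v,v\rangle\le-2b\|v\|^2\qquad\text{for all }X\in\Omega\text{ and all }v .$$

Apply Lemma 3(ii) to $\varphi_m$, with $K=K^+=\overline{\mathcal C}$, a compact neighborhood $N\subset\mathcal N$ of $\overline{\mathcal C}$, and $W=\mathring\Omega$. This gives $T$ and $\eta$. By the observation after (15), we can choose $\delta$ so that (5) implies

$$|\varphi_p-\varphi_m|\le\frac\eta T\ \text{ on }N,\qquad\|\varphi_p'-\varphi_m'\|\le b\ \text{ on }\Omega,\qquad\|\varphi_p(0)\|<b\varrho .$$

By the first bound and Lemma 3, every solution of $\dot X=\varphi_p(X)$ starting in $\overline{\mathcal C}$ stays in $N$ on $[0,T]$ and lies in $\Omega$ at time $T$.

By the second bound, $\langle\varphi_p'(X)v,v\rangle\le-b\|v\|^2$ on $\Omega$. Integration along segments gives

$$\langle\varphi_p(X)-\varphi_p(Y),X-Y\rangle\le-b\|X-Y\|^2\qquad\text{for }X,Y\in\Omega.\tag{17}$$

With $Y=0$ and the third bound, this yields $\langle\varphi_p(X),X\rangle<0$ on $\partial\Omega$. So $\Omega$ is forward invariant and has no equilibrium on its boundary.

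Along a solution in $\Omega$ we have $\ddot X=\varphi_p'(X)\dot X$, hence $\|\dot X(t)\|\le e^{-bt}\|\dot X(0)\|$. The solution therefore converges to an equilibrium $X_e$, which lies in $\mathring\Omega$. Taking $Y=X_e$ in (17) shows that every solution in $\Omega$ satisfies

$$\|X(t)-X_e\|\le e^{-bt}\|X(0)-X_e\| .$$

Thus $X_e$ is exponentially stable and attracts $\overline{\mathcal C}$. The output $y_r$ is a continuous function of $X$ that vanishes at equilibria, so it tends to zero along every solution converging to $X_e$. ∎

## VI. Illustration of the Hypotheses via a Scalar Integrator

Consider

$$\dot x=u,\qquad y=y_r=x,\qquad\beta(x)=-x,\qquad\mathcal S=\mathcal O=\mathcal U=\mathbb R .$$

Assumptions 2 and 3 hold. Given $\mu$ and $\mathfrak C\subset[-l,l]$, choose a Lipschitz $C^1$ function $\theta$ with $\theta(y)=y$ on $[-l,l]$ and $|\theta|\le l+1$. For $j=1$ or $j=3$, let

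$$\vartheta_\kappa(y,\hat x,u)=u+(\kappa+\mu)(\theta(y)-\hat x)^j,\qquad\widehat{\mathfrak C}=[-l-2,\,l+2].$$

The set $\widehat{\mathfrak C}$ is forward invariant, and $\dot{\tilde x}=-(\kappa+\mu)\tilde x^j$ for $x\in\mathfrak C$. Assumption 1, including the omitted Lipschitz condition, holds with $d=1$, $\sigma_\kappa=2(\kappa+\mu)$ and

$$U_\kappa=\tilde x^2\quad(j=1),\qquad U_\kappa=\exp(-1/\tilde x^2)\quad(j=3),$$

the latter being extended by $0$ at $\tilde x=0$. We close the loop with the controller of Proposition 1. The notation $K^+$ now refers to this nominal loop.

### A. Nominal exponential stability is needed

Take $j=3$. Then $E_\kappa=0$, so the origin is not exponentially stable. The conclusion of Proposition 3 already fails for $\Delta=0$, because the origin is the only equilibrium that can attract a set containing it. Assumptions 1–3 alone are therefore not sufficient for that conclusion.

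### B. The set $\underline{\mathcal C}$ must be a neighborhood

Take $j=1$ and $\overline{\mathcal C}=K^+$, with $K$ a small closed ball about the origin. Let $\underline{\mathcal C}=\{0,(0,z_1,0)\}\subset K$ with $z_1\ne0$, so that $\underline{\mathcal C}_x=\{0\}$.

For any $\delta>0$, there is a $C^1$ function $\zeta(x)$ that is within $\delta$ of $x$, equals $x$ near $0$, and has a second zero $x_*$ with $(x_*,0,0)\in K$. With $\xi=u$, both bounds in (5) hold. Yet $0$ and $(x_*,0,0)$ are both equilibria in $\overline{\mathcal C}$, so no equilibrium attracts all of $\overline{\mathcal C}$.

### C. A bound on $\overline{\mathcal C}_x$ is not enough

Take $j=1$ and a nominal solution starting at $(x_0,0,0)\in\mathcal A$ with $x_0>0$. Since $u(0)=0$ and $x(t)\to0$, the component $x$ attains its maximum $\bar x$ at a state $X_1$ where $u=0$. Let $\underline{\mathcal C}$ be a closed ball about the origin so small that $x<\bar x$ on $\underline{\mathcal C}^+$. Put $\overline{\mathcal C}=(\underline{\mathcal C}\cup\{X_1\})^+$, so that $x\le\bar x$ on $\overline{\mathcal C}$.

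Given $\delta>0$, consider the process

$$\dot x=u+\delta+q(x),\qquad y=x,$$

where $q:\mathbb R\to[0,\mu]$ is $C^1$, vanishes for $x\le\bar x$ and equals $\mu$ for $x\ge\bar x+\tau$. For $x\in\overline{\mathcal C}_x$ we have $|\Delta|=\delta$ and $\Delta'=0$.

The closed-loop velocity near $X_1$ is bounded independently of $\tau$. Hence the solution from $X_1$ has $|u|\le\delta/2$ during a time $t_0>0$ that does not depend on $\tau$. For $\tau=\delta t_0/2$, its $x$ component reaches $\bar x+\tau$. From then on $\dot x\ge\delta$, and the solution is unbounded.

## VII. Conclusions

The three propositions of Astolfi and Praly, the third with the necessary corrections of Remark 1, follow from two local quadratic estimates, one finite-time lemma and Brouwer's theorem. The controller used for Proposition 1 is built from the given stabilizer, the given observer and two matrices computed from the linearization.

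Its integral gain depends on the compact set of initial conditions and may be small, so forwarding may give faster transients. Propositions 2 and 3 apply to either design. The observer construction in [2] provides sufficient conditions for Assumption 1. It is a separate result, which is neither needed nor reproved here.
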